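# PRIVATE QUANTILES FROM NOISY SCORES: ITERATED LOGARITHMS AND A LOG-STAR ROUND BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank exponential mechanism estimates a regular quantile with no logarithmic loss. Replacing it by a noisy score and a Newton correction requires a pilot and a condition on the density's modulus of continuity. We determine how far these requirements can be relaxed. We treat densities on $[0,1]$ with a known concave modulus $\omega\le 1/2$, and two classes of protocols: sums released with arbitrary additive noise, accounted for round by round, and $\varepsilon$-locally private protocols with $\varepsilon\le1$. Let $r$ be the noise level of one private proportion. From a pilot of accuracy $d\ge n^{-1/2}+r$, the optimal one-round error has order $n^{-1/2}+r\log\{e+d\omega(d)/r\}$, so the Newton remainder enters only through its logarithm. We obtain matching bounds for every number of rounds $k$. With constant $\omega$ and no pilot, the privacy error is $r$ times the $k$-fold iterated logarithm of $1/r$. When $r\ge n^{-1/2}$, removing this factor takes $\log^*(1/r)+O(1)$ rounds. For fixed $k$, the same factor occurs infinitely often at a generic continuous positive density.

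## 1 Introduction

An agency estimating a median income may never hold the individual records. It may see only noisy sums from an aggregation service, or reports randomized by the respondents. It can adapt its questions to earlier answers, but each adaptation needs another round of collection. We ask how many rounds make a quantile as easy to estimate as a single proportion.

A trusted curator needs one release. Anonymous (2027) shows that the rank exponential mechanism, QExp, has error $O_{\mathbb P}\{n^{-1/2}+(n\varepsilon)^{-1}\}$ when the density is continuous and positive at the target. The same paper obtains a Gaussian pivot by correcting a QExp pilot with a noisy score. For a pilot of accuracy $d$, its Theorem 5.1 requires a remainder of order $d\omega(d)$ to be negligible, where $\omega$ is the density's modulus of continuity. This raises two questions. Can a better correction dispense with the modulus condition? Can further noisy scores replace the QExp pilot?

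Earlier work covers the two extremes of interaction. Stochastic approximation attains the root-$n$ rate under local privacy, with one round per observation (Liu et al., 2023). The one-step procedure of Liu & Hu (2026) also starts from a fully sequential pilot. On a domain of size $B$, at constant accuracy and privacy, Aamand et al. (2025) show that a locally private median needs $\Theta(\log B)$ users adaptively and $\Omega(\log^2B)$ users in one round. Their lower bound builds on Edmonds et al. (2020). For the entire quantile function, Liu et al. (2026) prove that a logarithm persists under any amount of interaction. Round hierarchies are known for pointer chasing (Joseph et al., 2020), whereas two stages give efficiency in regular parametric models (Steinberger, 2024). Asi et al. (2026) prove lower bounds for selection from Gaussian aggregates. None of these results gives the error for one quantile as a function of the number of rounds.

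We determine that error up to constants, jointly in the number of rounds, the pilot accuracy and the modulus. The main observation is that a round which searches $m$ locations cannot concentrate on all of them. At some location, mass of order $r\log m$ can cross without reliable detection, provided it is spread in inverse proportion to distance. This perturbation leaves the density unchanged near the location itself. We can therefore repeat the construction there against the next round, and each round takes one more logarithm.

When privacy noise is of first order, both questions have negative answers. The modulus condition is necessary for the single-proportion rate, up to replacing $o$ by $O$. Under continuity alone, no fixed number of score rounds matches QExp.

Section 2 defines the protocols, Section 3 gives the optimal error, and Section 4 derives the thresholds for smoothness and interaction. Section 5 concludes. All proofs are in the appendix.

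## 2 Quantiles and score protocols

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$ and distribution function $F$. Fix $\tau\in(0,1)$ and write $q_f=F^{-1}(\tau)$.

**Assumption 2.1.** *For a known nondecreasing concave function $\omega:(0,\infty)\to(0,1/2]$, the density satisfies $|f(x)-f(y)|\le\omega(|x-y|)$ whenever $x\ne y$.*

This implies $1/2\le f\le3/2$. Constant $\omega$ is allowed and imposes no continuity. Let $\mathcal F_\omega(d)$ consist of these densities with $|q_f-\tau|\le d$. The restriction represents a pilot of accuracy $d$, and $d=1$ means that there is no pilot.

A $k$-round protocol produces a transcript $(Z_0,\dots,Z_k)$, where $Z_0$ is public randomness. All choices are measurable, and an estimator is any function of the transcript. Write $H$ for the $L^2$ distance between square roots of densities.

**Additive protocols.** In round $j$, the past transcript determines a group $\mathbb R^p$, $\mathbb Z^p$ or $(\mathbb Z/m\mathbb Z)^p$, maps $\phi_{ij}$ from $[0,1]$ into that group, and a noise density on it. The protocol draws fresh noise $W_j$ and releases
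$$Z_j=\sum_{i=1}^n\phi_{ij}(X_i)+W_j .$$
Let $h_{ij}$ be the supremum over $x,x'$ of the $H$-distance between the laws of $\phi_{ij}(x)+W_j$ and $\phi_{ij}(x')+W_j$. The protocol has *budget* $h\le1$ if $\sum_jh_{ij}^2\le h^2$ for every record along every transcript. Its *noise level* is $r=1/(nh)$.

A round that is $(\varepsilon,\delta)$-differentially private (DP) has $h_{ij}^2\le\varepsilon^2+4\delta$. Hence pure-DP rounds whose budgets sum to $\varepsilon$ have budget $h=\varepsilon$. Gaussian noise with sensitivity-to-standard-deviation ratio $\mu$ has $h_{ij}\le\mu/2$. In particular, a proportion released with Gaussian standard deviation $\sigma$ corresponds to $r=2\sigma$. Dimensions are unrestricted and records may be reused.

**Local protocols.** In each round, users send conditionally independent messages. The law of user $i$'s message depends on $X_i$ and the past transcript. For each $j$, the product of that user's first $j$ message likelihoods may change by a factor at most $e^\varepsilon$ when $X_i$ changes, where $\varepsilon\le1$. Users may speak in every round. The noise level is $r=1/(\varepsilon\sqrt n)$.

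We call both kinds *score protocols*. In both, $r\ge1/n$, so small $r$ implies large $n$.

## 3 From the Newton remainder to its logarithm

Define
$$L_0=d/r,\qquad L_j=\max\{1,\log L_{j-1}\},\qquad \Lambda_k=\log\{e+L_{k-1}\,\omega(rL_{k-1})\}.$$

**Theorem 3.1 (Optimal error in $k$ rounds).** *There is $r_0=r_0(\omega,\tau)>0$ such that the following holds for either class of score protocols, whenever $r\le r_0$, $n^{-1/2}+r\le d\le1$ and $k\ge1$.*

*(a) For every $k$-round protocol and estimator $\widehat q$, some continuous $f\in\mathcal F_\omega(d)$ satisfies*
$$\mathbb P_f\{|\widehat q-q_f|>c_\tau(n^{-1/2}+r\Lambda_k)\}\ge1/3 .$$

*(b) For every $\alpha\in(0,1)$, some $k$-round protocol and estimator satisfy*
$$\sup_{f\in\mathcal F_\omega(d)}\mathbb P_f\{|\widehat q-q_f|>C_\alpha(n^{-1/2}+r\Lambda_k)\}\le\alpha .$$

*The positive constants depend only on their subscripts. The protocol in (b) uses each record at most once, and uses Gaussian noise in the additive case.*

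For one round, the optimal order is
$$n^{-1/2}+r\log\{e+d\omega(d)/r\}.\tag{1}$$
A Newton correction pays for $d\omega(d)$ linearly, whereas the optimal correction pays for its logarithm in units of $r$. If $r\ge n^{-1/2}$, a correction that knows only the pilot's accuracy attains $O(r)$ exactly when $d\omega(d)=O(r)$.

The upper bound combines the dyadic tree (Dwork et al., 2010; Chan et al., 2011; Cormode et al., 2019) with linear interpolation. It needs no density estimate. Put
$$\Omega(t)=t\omega(t),\qquad v=\max\{\Omega^{-1}(r),n^{-1/2}\},\qquad \Delta(D)=n^{-1/2}+r\log(e+D/v).$$

**Algorithm 1** One interpolated score round

**Require:** An interval $J\subset[0,1]$ of length at most $D$.

1. If $|J|\le\Delta(D)$, return its midpoint.
2. Take the least $\ell\ge0$ with $w:=2^{-\ell}|J|\le2\max\{v,\Delta(D)\}$.
3. Privately estimate the mass to the left of $J$ and the masses of its dyadic subintervals at levels $0,\dots,\ell$.
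4. Sum these to estimate $F$ on the grid of spacing $w$, and interpolate linearly to obtain $\widehat F$.
5. Return the leftmost minimizer of $|\widehat F-\tau|$ on $J$.

Appendix A.5 specifies the noise and iterates this step on blocks of geometrically increasing size.

The lower bound has three parts. Lemma A.2 bounds the information in any score protocol by a quadratic form, even when the noise is non-Gaussian or modular. Lemma A.3 finds a direction in which this form is small. Proposition A.4 nests these directions, one for each round.

## 4 Smoothness, rounds, and the phase boundary

From now on $d=1$. Write $\log^{(k)}$ for the $k$-fold logarithm and $\log^*x=\min\{k:\log^{(k)}x\le1\}$.

**Corollary 4.1.** *Fix $\omega$ as in Assumption 2.1 and let $r\to0$. Implied constants may depend on $\omega$, $\tau$ and the error probability $\alpha<1/3$.*

*(a) Always $\Lambda_1\asymp\log(1/r)$. For fixed $k\ge2$, $\Lambda_k$ is bounded over all small $r$ if and only if*
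$$\omega(t)=O\{1/\log^{(k-1)}(1/t)\}\qquad(t\downarrow0).$$

*(b) For constant $\omega$, the optimal error has order $n^{-1/2}+rL_k$, uniformly in $k$. If also $r\ge n^{-1/2}$, then $\log^*(1/r)+O(1)$ rounds are necessary and sufficient for error $O(r)$.*

*(c) For constant $\omega$ and fixed $k$, additive protocols attain error $O(n^{-1/2})$ if and only if $h\sqrt n\gtrsim\log^{(k)}n$.*

The condition $r\ge n^{-1/2}$ is automatic under local privacy. At fixed $\varepsilon$, a root-$n$ locally private median over the constant-$\omega$ class therefore takes $\log^*n+O(1)$ rounds. Table 1 gives examples.

| Modulus near zero | One round | Two rounds | Three rounds |
|---|---|---|---|
| $t^\gamma$, $0<\gamma\le1$ | $\log(1/r)$ | $1$ | $1$ |
| $\{\log(1/t)\}^{-1/2}$ | $\log(1/r)$ | $\log^{(2)}(1/r)$ | $1$ |
| Constant | $\log(1/r)$ | $\log^{(2)}(1/r)$ | $\log^{(3)}(1/r)$ |

Table 1: Order of the optimal error divided by $r$, when $r\ge n^{-1/2}$.

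In contrast, QExp has error $O_{\mathbb P}\{n^{-1/2}+(n\varepsilon)^{-1}\}$ uniformly over all these classes (Appendix A.6). It attains the sampling rate once $\varepsilon\sqrt n\gtrsim1$. Part (c) shows how far this boundary moves for additive protocols.

The results of Anonymous (2027) hold at a fixed distribution, while the alternatives in Theorem 3.1 may change with $n$. The obstruction also holds at fixed distributions. Let $\mathcal C$ be the strictly positive continuous densities on $[0,1]$, with the uniform metric.

**Theorem 4.2 (Continuity alone is insufficient).** *Fix $k$, a sequence of $k$-round score protocols with $r_n\to0$, and estimators $\widehat q_n$. There is a dense $G_\delta$ subset of $\mathcal C$ on which*
$$\mathbb P_f\{|F(\widehat q_n)-\tau|>c\,r_n\log^{(k)}(1/r_n)\}>1/4\quad\text{for infinitely many }n.$$
*Here $c>0$ depends only on $\tau$. At each such density, $(\widehat q_n-q_f)/r_n$ is not tight.*

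Every density in $\mathcal C$ satisfies the assumptions of the QExp limit theorem. At the critical budget $r_n\asymp n^{-1/2}$, no procedure built from a fixed number of Gaussian or Laplace score rounds has a root-$n$ limit law throughout $\mathcal C$.

## 5 Concluding remarks

For score protocols, pilot accuracy, smoothness and interaction enter the optimal error through the single quantity $\Lambda_k$. Two rounds remove the logarithm for Hölder densities, and no fixed number does so for all continuous densities. Under continuity alone, the rank-based pilot in the Gaussian one-step construction thus supplies something that boundedly many noisy scores cannot.

Our bounds identify orders, and do not give sharp constants or limit laws. They match for Gaussian protocols, for additive protocols of a given budget, and for local protocols. For the subclass of additive protocols with pure DP, the lower bound still applies, but our construction gives only $n^{-1/2}+rL_k^{3/2}$. This establishes the same $\log^*$ round count for constant $\omega$, and leaves the exponent of $L_k$ between $1$ and $3/2$.

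## A Proofs

### A.1 Notation and preliminary facts

Write $P_f^j$ for the law of $Z_{\le j}$ under $f$, and TV for total variation distance. Unless stated otherwise, $C$ denotes an absolute constant. For local protocols, set $h=0$ in all remainder terms.

Concavity makes $\omega(t)/t$ nonincreasing. Thus $\Omega$ is an increasing bijection of $(0,\infty)$, and
$$a\,\Omega(t)\le\Omega(at)\le a^2\Omega(t)\qquad(a\ge1).\tag{2}$$
Put $b=\Omega^{-1}(r)/r\ge2$ and $\rho=L_{k-1}/b$. Since $L_{k-1}\omega(rL_{k-1})=\Omega(\rho br)/\Omega(br)$, inequality (2) gives
$$\Lambda_k\asymp\log(e+\rho)\tag{3}$$
with absolute constants.

We also verify the budget comparisons in Section 2. For $(\varepsilon,\delta)$-indistinguishable densities $p,q$, put $p'=\min(p,e^\varepsilon q)$. On $\{p>q\}$,
$$(\sqrt p-\sqrt q)^2\le2(p-p')+p\varepsilon^2/2.$$
Integrating and adding the symmetric bound gives $H^2\le4\delta+\varepsilon^2$. For a Gaussian shift, $H^2=2(1-e^{-\mu^2/8})\le\mu^2/4$.

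### A.2 A quadratic information bound

The first lemma is a form of Hellinger subadditivity (compare Jayram, 2009).

**Lemma A.1.** *Let $P,Q$ be laws of a finite sequence with conditional densities $p_l,q_l$. Then $\mathrm{TV}(P,Q)^2\le121V$, where $V=\mathbb E_P\sum_lH^2(p_l,q_l)$.*

*Proof.* Under $P$, let $R_l=\sqrt{q_l/p_l}$. Given the past, $R_l-1$ has mean $-H^2(p_l,q_l)/2$ and second moment at most $H^2(p_l,q_l)$. Martingale orthogonality gives $\mathbb E|\sum_l(R_l-1)|\le\sqrt V+V/2$. Moreover,
$$\Big(1-\prod_lR_l\Big)_+\le\Big|\sum_l(R_l-1)\Big|+4\sum_l(R_l-1)^2.$$
If some $R_l<1/2$, the right side exceeds one. Otherwise, use $\log x\ge(x-1)-(x-1)^2$ for $x\ge1/2$. Therefore
$$\mathrm{TV}(P,Q)=\mathbb E\Big(1-\prod_lR_l^2\Big)_+\le2\sqrt V+9V.$$
This proves the claim for $V\le1$, and it is trivial for $V>1$. □

**Lemma A.2.** *For each score protocol and each $j\le k$, there are Hilbert-valued maps $\psi_z$ on $[0,1]$, indexed by histories $z=Z_{<j}$, with $\|\psi_z(x)\|\le1$ and the following property. For all densities $f,g$ with $\mathrm{TV}(f,g)\le Sr$,*
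$$\mathrm{TV}(P_f^j,P_g^j)^2\le C\Big\{r^{-2}\,\mathbb E_f\Big\|\int\psi_{Z_{<j}}(g-f)\Big\|^2+h(S+S^2)\Big\}.\tag{4}$$

The maps do not depend on $f$ or $g$. The Hilbert space may depend on $z$.

*Proof. Step 1: linearizing one additive round.* Fix round $l$ and its history. Let $\nu$ be the noise density, and let $\mathfrak m$ be the measure on characters with density $|\widehat{\sqrt\nu}|^2$. Plancherel's identity gives
$$H^2\{\nu,\nu(\cdot-y)\}=\int|\chi(y)-1|^2\,d\mathfrak m(\chi).$$
Let $\theta_{il}(x)(\chi)\in(-\pi,\pi]$ be the argument of $\chi\{\phi_{il}(x)-\phi_{il}(0)\}$. An arc of at most a semicircle is at most $\pi/2$ times its chord, so
$$\|\theta_{il}(x)\|_{L^2(\mathfrak m)}\le\pi h_{il}/2.$$
Characters are multiplicative, and a chord is at most its arc. Hence, for datasets $x,x'$, the $H$-distance between the two releases is at most $\|\sum_i\{\theta_{il}(x_i')-\theta_{il}(x_i)\}\|$.

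Set $\Theta_i^z=\bigoplus_{l\le j}\theta_{il}$. It is determined by $z=Z_{<j}$ and has norm at most $\pi h/2$. Writing $P_x^j$ for the transcript law given the dataset, Lemma A.1 gives
$$\mathrm{TV}(P_x^j,P_{x'}^j)^2\le121\,\mathbb E_x\Big\|\sum_i\{\Theta_i^{Z_{<j}}(x_i')-\Theta_i^{Z_{<j}}(x_i)\}\Big\|^2.\tag{5}$$
In particular, changing one record moves the transcript law by at most $Ch$ in total variation.

*Step 2: passing to populations.* Couple $X_i\sim f$ and $X_i'\sim g$ maximally, independently over $i$. Each pair disagrees with probability $p=\mathrm{TV}(f,g)$. Generate $Z=Z_{<j}$ from $X$, and put
$$\xi_i^z=\Theta_i^z(X_i')-\Theta_i^z(X_i),\qquad \mu_i^z=\int\Theta_i^z(g-f).$$
Then $\|\xi_i^z\|\le\pi h\,\mathbf 1\{X_i\ne X_i'\}$, so $\sum_i\mathbb E\|\xi_i^Z\|^2\le Cnph^2$.

For the cross terms we use stability, as in Bassily et al. (2016). Condition on pairs $i$ and $l$, with $i\ne l$. By Step 1, the conditional law of $Z$ is within $Ch$ of $P_f^{j-1}$. The inner product $\langle\xi_i^z,\xi_l^z\rangle$ is bounded by $\pi^2h^2$ and vanishes unless both pairs disagree. Replacing $Z$ by an independent copy therefore gives
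$$\mathbb E\langle\xi_i^Z,\xi_l^Z\rangle\le\mathbb E_f\langle\mu_i^Z,\mu_l^Z\rangle+Ch^3p^2.$$
Summing, and using $nhp\le S$, yields
$$\mathbb E\Big\|\sum_i\xi_i^Z\Big\|^2\le\mathbb E_f\Big\|\sum_i\mu_i^Z\Big\|^2+Ch(S+S^2).$$
Average (5) over the coupling. Convexity of squared total variation proves (4), with $\psi_z=2(\pi nh)^{-1}\sum_i\Theta_i^z$.

*Step 3: local protocols.* We use the factorization of the transcript likelihood over users (Joseph et al., 2019). Let $\Gamma_i(x)$ be the product of user $i$'s first $j$ likelihood ratios, for record $x$ against record $0$. It depends only on $x$, $Z_{<j}$ and that user's $j$th message, and it lies in $[e^{-\varepsilon},e^\varepsilon]$. Then
$$\frac{dP_g^j}{dP_f^j}=\prod_i(1+u_i),\qquad u_i=\frac{\int(\Gamma_i-1)(g-f)}{\int\Gamma_if}.$$
The factor $1+u_i\ge e^{-1}$ is the likelihood ratio obtained by changing only user $i$'s population to $g$. Hence $\mathbb E_fu_i=0$, and
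$$\mathrm{KL}(P_f^j\|P_g^j)\le C\sum_i\mathbb E_fu_i^2.$$
Let $Q_i^z$ be the law of user $i$'s $j$th message for record $0$ and history $z$. Under $P_f^j$, the conditional law of this message given $z$ has density at most $e^{2\varepsilon}$ with respect to $Q_i^z$. Define
$$\psi_z(x)=\frac{(\Gamma_i(x)-1)_{i\le n}}{\sqrt n\,(e^\varepsilon-1)}\in\bigoplus_iL^2(Q_i^z).$$
Its norm is at most one. Since $\int\Gamma_if\ge e^{-1}$, the divergence is at most $Cn\varepsilon^2\,\mathbb E_f\|\int\psi_{Z_{<j}}(g-f)\|^2$. Pinsker's inequality gives (4). □

### A.3 Nested alternatives

Take $3m$ consecutive cells of width $w$, and let $T_i$ be the symmetric triangular probability density on cell $i$. For $m<t\le2m$, define
$$g_t=\frac1{a_m}\sum_{l=1}^m\frac{T_{t-l}-T_{t+l}}l,\qquad a_m=\sum_{l=1}^m\frac1l.\tag{6}$$
This function is continuous and vanishes on cell $t$. It has mass $1$ to the left of that cell and mass $-1$ to the right, and $\|g_t\|_1=2$. Also $|g_t(x)-g_t(y)|\le(4/w)\min\{1,|x-y|/w\}$. Consequently,
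$$8|u|\le\Omega(w)\quad\Longrightarrow\quad|ug_t(x)-ug_t(y)|\le\omega(|x-y|)/2.\tag{7}$$

The next lemma uses the boundedness of the discrete Hilbert transform. The same fact underlies the logarithmic norm of triangular truncation (Kwapień & Pełczyński, 1970).

**Lemma A.3.** *If $\psi$ is Hilbert-valued and $\|\psi(x)\|\le1$, then*
$$\frac1m\sum_{t=m+1}^{2m}\Big\|\int\psi g_t\Big\|^2\le\frac{C}{\log^2(m+1)}.$$

*Proof.* Put $y_i=\int\psi T_i$ for $1\le i\le3m$, and $y_i=0$ otherwise. Then $\sum_i\|y_i\|^2\le3m$. The convolution $y\mapsto(\sum_{l\le m}(y_{t-l}-y_{t+l})/l)_t$ has a Fourier multiplier of modulus $2|\sum_{l\le m}\sin(l\theta)/l|$. These partial sums are bounded uniformly in $m$ and $\theta$. Apply Parseval's identity and $a_m\ge\log(m+1)$. □

We now eliminate rounds one at a time. This strategy comes from communication complexity (Miltersen et al., 1998), where it also produces iterated logarithms (Sağlam & Tardos, 2013).

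**Proposition A.4.** *Let $S_0,\dots,S_k\ge1$, $s_j=rS_j$ and $w_j=\Omega^{-1}(8s_j)$. Suppose $w_0\le\min(\tau,1-\tau)/2$ and $N_j:=s_{j-1}/(3w_j)\ge2$ for $1\le j\le k$. For a sufficiently large absolute constant $C_1$, define*
$$\eta_0=0,\qquad\eta_j^2=C_1S_j^2\{(\log N_j)^{-2}+\eta_{j-1}+h\}.\tag{8}$$
*For every $k$-round score protocol, there are continuous $f,g\in\mathcal F_\omega(s_0)$ with $|q_f-q_g|=s_k$ and $\mathrm{TV}(P_f^k,P_g^k)\le\eta_k$.*

*Proof.* We construct nested cells $K_j$, with width $w_j$ and center $p_j$, and densities $f_{j,u}$ for $|u|\le s_j$. They will satisfy
$$F_{j,u}(x)=\tau+x-p_j+u\quad(x\in K_j),\qquad \mathrm{TV}(P^j_{f_{j,0}},P^j_{f_{j,u}})\le\eta_j.\tag{9}$$
Since $s_j\le w_j/16$, the quantile of $f_{j,u}$ is then $p_j-u\in K_j$.

For $j=0$, use (6) with $m=1$ and middle cell $K_0$ centered at $p_0=\tau$. Call the resulting function $g^{(0)}$ and put $f_{0,u}=1+ug^{(0)}$. Both claims hold, because $Z_0$ is independent of the data.

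Given stage $j-1$, set $m=\lfloor N_j\rfloor$. Place $3m$ cells of width $w_j$ inside the interval of length $s_{j-1}$ centered at $p_{j-1}$. This interval lies in $K_{j-1}$. Apply Lemma A.3 to each map $\psi_z$ for round $j$, and average over $z\sim P^{j-1}_{f_{j-1,0}}$. Some deterministic index $t$ satisfies
$$\mathbb E_{f_{j-1,0}}\Big\|\int\psi_{Z_{<j}}g_t\Big\|^2\le C(\log N_j)^{-2}.\tag{10}$$
Let $K_j$ be cell $t$, with center $p_j$. Define
$$g^{(j)}=g_t,\qquad f_{j,u}=f_{j-1,\,p_{j-1}-p_j}+ug^{(j)}.$$
The first identity in (9) follows from the masses of $g_t$ on the two sides of $K_j$.

Each $g^{(j)}$ with $j\ge1$ is supported in $K_{j-1}$, and every $g^{(j)}$ vanishes on $K_j$. At any point, therefore, at most one perturbation is nonzero. At most two contribute to $f_{j,u}(x)-f_{j,u}(y)$, and (7) gives the modulus $\omega$. The function $f_{j,u}$ integrates to one, so it is at least $1/2$ and is a density.

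The squared norm in (10) is at most $4$ and depends only on the first $j-1$ rounds. The density $f_{j,0}$ belongs to the previous family. By (9) at stage $j-1$, taking the expectation under $f_{j,0}$ increases (10) by at most $4\eta_{j-1}$. Since $\mathrm{TV}(f_{j,0},f_{j,u})=|u|\le rS_j$ and $S_j\ge1$, Lemma A.2 proves the second part of (9).

Finally, take $f=f_{k,0}$ and $g=f_{k,s_k}$. Both quantiles lie in $K_k\subset K_1$, hence within $s_0$ of $\tau$. □

### A.4 Proof of Theorem 3.1(a)

Suppose two transcript laws have total variation at most $1/3$ and their quantiles differ by $s$. Under one of them, the error exceeds $s/3$ with probability at least $1/3$. It suffices to construct such pairs.

*Step 1: the two basic scales.* Use (6) with $m=1$, $w=\min(\tau,1-\tau)/2$ and middle cell centered at $\tau$. For small $s$, the densities $1$ and $1+sg_2$ satisfy Assumption 2.1, and their quantiles differ by $s$. The divergence between the raw samples is at most $ns^2\int g_2^2$. Lemma A.2 also bounds the squared total variation between transcripts by $C(s/r+s^2/r^2)$. Thus $s=c\max\{n^{-1/2},r\}\le d$ gives a suitable pair, with $c$ depending only on $\tau$.

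By (3), this proves the theorem when $\rho$ is at most any fixed absolute constant $\rho_0$. It also covers $h>n^{-1/4}$, since then $r<n^{-3/4}$ and $r\log(e+\rho)\le r\log(e+1/r)\le Cn^{-1/2}$.

We may therefore assume $\rho>\rho_0$ and $h\le n^{-1/4}$. As $L_1\le\log n$, taking $r_0$ small ensures $h\le L_1^{-2}$.

*Step 2: choosing the scales.* Put $c_0=(99C_1)^{-1/2}$ and
$$S_j=\sqrt{bL_j}\quad(0\le j<k),\qquad S_k=c_0\log\rho.$$
We take $\rho_0$ large enough for $S_k\ge1$ and for the numerical inequalities below. For $j<k$ we have $L_j\ge L_{k-1}>b\rho_0$. In particular $b\le L_j$, and $L_{j-1}=e^{L_j}$ when $1\le j<k$.

The initial scale is $s_0=\sqrt{d\,\Omega^{-1}(r)}$. It is at most $d$ and tends to zero with $r$, so the condition on $w_0$ holds for small $r_0$. By (2), $w_j\le8S_jbr$. Hence
$$N_j\ge\frac{e^{L_j/2}}{24L_j^{3/2}}\ge e^{L_j/3}\quad(1\le j<k),\qquad N_k\ge\frac{\sqrt\rho}{24c_0\log\rho}\ge\rho^{1/3}.$$

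*Step 3: bounding the accumulated distance.* We claim that $\eta_j^2\le11C_1b/L_j$ for $j<k$. This holds at $j=0$. If it holds at $j-1$, then
$$\eta_{j-1}\le(11C_1L_je^{-L_j})^{1/2}\le L_j^{-2}.$$
Also $h\le L_j^{-2}$. Recursion (8) gives $\eta_j^2\le C_1bL_j(9+1+1)L_j^{-2}$, as claimed.

At the last round, $\log\rho\le L_1$, and so
$$\eta_k^2\le C_1c_0^2\Big\{9+(\log\rho)^2\sqrt{11C_1/\rho}+h(\log\rho)^2\Big\}\le11C_1c_0^2=1/9.$$
Proposition A.4 now gives a suitable pair with separation $c_0r\log\rho$. Use whichever of this pair and the pair in Step 1 has the larger separation, and apply (3). No constant or threshold has depended on $k$. □

### A.5 Proof of Theorem 3.1(b)

**Lemma A.5.** *Algorithm 1 can be implemented in one round of either model. Under Assumption 2.1, if $q_f\in J$, its output satisfies $\mathbb P_f\{|\widehat q-q_f|>Cx\Delta(D)\}\le1/x$ for all $x\ge1$.*

*Proof.* Write $q=q_f$ and $\Delta=\Delta(D)$, and assume $|J|>\Delta$. The choice of $\ell$, inequality (2) and $\omega\le1/2$ give
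$$w\ge\Delta,\qquad\Omega(w)\le4\Delta,\qquad\ell+1\le C\log(e+D/v).$$
Assign the interval to the left of $J$ to level zero. Each record lies in at most one set per level. Each prefix ending at a grid point is a disjoint union of at most two sets per level.

In the additive model, add independent $N\{0,(\ell+1)/h^2\}$ noise to every count. The squared Euclidean sensitivity is at most $2(\ell+1)$, so the budget is at most $h$.

In the local model, each user reports a uniformly chosen level and the indicator vector for that level, with independent Laplace noise of scale $2/\varepsilon$ in each coordinate. To estimate a prefix, sum its coordinates in each report, multiply by $\ell+1$, and average over users.

In both cases, the grid estimates are unbiased with variance at most $C\{n^{-1}+(\ell+1)^2r^2\}\le C\Delta^2$. Consider the event that every grid point $y$ satisfies
$$|\widehat F(y)-F(y)|\le x\Delta+(|y-q|-w)_+/4.$$
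By Chebyshev's inequality and $w\ge\Delta$, it fails with probability at most
$$C\sum_{i\ge0}\{x+(i-1)_+/4\}^{-2}\le C/x.$$
Linear interpolation of $F$ has error at most $\Omega(w)$. On this event, therefore,
$$|\widehat F(y)-F(y)|\le(x+4)\Delta+|y-q|/4\qquad(y\in J).$$
Since $f\ge1/2$ and $|\widehat F(\widehat q)-\tau|\le|\widehat F(q)-\tau|$,
$$|\widehat q-q|/2\le|F(\widehat q)-\tau|\le2(x+4)\Delta+|\widehat q-q|/4.$$
Rearrange and rescale $x$. □

We now iterate. Once $L_{j-1}=1$, the claimed error for $j$ rounds already has order $n^{-1/2}+r$. Further rounds can be left unused, so assume $k\le\log^*n+1$. For small $r_0$, this gives $2^{k+1}\le n$.

Use disjoint blocks of sizes $\lfloor n2^{-(k-j+1)}\rfloor$, $j=1,\dots,k$. The function $\Delta$ for block $j$ is at most $2^{k-j+2}$ times its full-sample version. Start with $J_0=[\tau-d,\tau+d]\cap[0,1]$ and $D_0=2d$. In round $j$, run Algorithm 1 on block $j$ with inputs $J_{j-1}$ and $D_{j-1}$. Let $J_j$ be the intersection of $[0,1]$ with the interval centered at the output and of length
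$$D_j=A4^{k-j}\Delta(D_{j-1}),$$
where $A$ is a large absolute multiple of $1/\alpha$.

Each block is independent of the earlier transcript. By Lemma A.5, round $j$ is the first to lose the quantile with probability at most $\alpha2^{-(k-j+1)}$. Thus the final error is at most $D_k$ with probability at least $1-\alpha$.

Choose $B\ge2$ with $2A(4+\log2B)\le B$. We show by induction that
$$D_j\le B8^{k-j}(n^{-1/2}+rL_j).\tag{11}$$
This holds at $j=0$. Put $\lambda_j=\log(e+L_{j-1}/b)\in[1,2L_j]$. The bound at $j-1$ gives $D_{j-1}/v\le B8^{k-j+1}(1+L_{j-1}/b)$, and hence
$$\log(e+D_{j-1}/v)\le\lambda_j+\log2B+3(k-j+1)\le(4+\log2B)2^{k-j}\lambda_j.$$
It follows that $D_j\le(B/2)8^{k-j}(n^{-1/2}+r\lambda_j)$, which implies (11). At $j=k$, this sharper inequality and (3) prove the theorem. □

*Pure-DP additive variant.* Add Laplace noise of scale $2(\ell+1)/\varepsilon$ to each count, and put $r=1/(n\varepsilon)$. Lemma A.5 then holds with the logarithm in $\Delta$ raised to the power $3/2$. Replace (11) by $D_j\le B16^{k-j}(n^{-1/2}+rL_j^{3/2})$. This hypothesis at $j-1$ gives
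$$\log(e+D_{j-1}/v)\le CL_j(k-j+1)\log2B.$$
Since $(k-j+1)^{3/2}\le4^{k-j}$, the induction closes for large $B$. This proves the bound stated in Section 5.

### A.6 Thresholds and fixed densities

*Proof of Corollary 4.1.* With $d=1$, $\Lambda_1=\log\{e+\omega(1)/r\}$. For fixed $k\ge2$, put $t=rL_{k-1}$. As $r$ decreases to zero, $t$ takes all small positive values, and $\log^{(k-1)}(1/t)\sim L_{k-1}$. This proves (a).

For constant $\omega$, $\Lambda_k\asymp L_k$. The quantity $L_k$ is bounded exactly when $k\ge\log^*(1/r)-O(1)$, which proves (b).

For (c), the requirement is $rL_k\lesssim n^{-1/2}$. Either this or $h\sqrt n\gtrsim\log^{(k)}n$ forces $\sqrt n\lesssim1/r\le n$. In that range $L_k\asymp\log^{(k)}n$, so the two conditions are equivalent. □

*Proof of Theorem 4.2.* The space $\mathcal C$ is an open subset of a complete metric space, so it is a Baire space. Put $c=c_\tau/4$. Let $U_N$ be the set of densities at which the theorem's inequality holds for some $n\ge N$.

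If $f_m\to f$ uniformly, the distribution functions converge uniformly. For fixed $n$, the transcript laws also converge in total variation. By Fatou's lemma, the probability in the theorem is lower semicontinuous in $f$. Hence $U_N$ is open.

To prove density, fix $f_0\in\mathcal C$ and $\gamma\in(0,1/2]$. Given observations $Y_i$ with density $g$, run the protocol on $F_0^{-1}(Y_i)$ and output $F_0(\widehat q_n)$. This is a score protocol with the same budget and number of rounds. Apply Theorem 3.1(a) with $\omega\equiv\gamma$ and $d=1$. For large $n$, $\Lambda_k\ge L_k/2$. There is therefore a continuous $g$ with $|g-1|\le\gamma$ such that
$$\mathbb P\{|F_0(\widehat q_n)-q_g|>c_\tau r_nL_k/2\}\ge1/3.$$
The transformed records have density $f=f_0\cdot(g\circ F_0)\in\mathcal C$, and $\|f-f_0\|_\infty\le\gamma\|f_0\|_\infty$. Since $g\ge1/2$,
$$|F(\widehat q_n)-\tau|\ge|F_0(\widehat q_n)-q_g|/2.$$
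Thus $f\in U_N$. As $\gamma$ was arbitrary, $U_N$ is dense, and $\bigcap_NU_N$ is the required set. Failure of tightness follows from $|F(\widehat q_n)-\tau|\le\|f\|_\infty|\widehat q_n-q_f|$. □

*Uniform bound for QExp.* Let $F_n$ be the empirical distribution function, $a=n\varepsilon/2\ge1/2$, and $\zeta=\|F_n-F\|_\infty+1/n$. QExp draws $Y\in[0,1]$ with density proportional to $\exp\{-a|F_n(y-)-\lfloor n\tau\rfloor/n|\}$. Under Assumption 2.1, this weight lies between
$$e^{-a(3|y-q_f|/2+\zeta)}\quad\text{and}\quad e^{-a(|y-q_f|/2-\zeta)}.$$
Its integral is at least $e^{-a\zeta}/(Ca)$. Integrating the upper bound gives
$$\mathbb P(|Y-q_f|>4\zeta+x/a\mid X_1,\dots,X_n)\le Ce^{-x/2}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$, completes the bound used in Section 4. □
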